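# Reverse Markov Engression Attains the Cramér–Rao Bound with About √q Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse Markov Engression learns a conditional distribution by fitting a chain of reverse transitions with the energy score. It is meant to improve on one-step Engression, but existing general bounds do not show a statistical gain. In this paper, we determine the gain and the number of steps it requires, for Gaussian forward processes and transitions derived from a common statistical model. For a response in $\mathbb R^q$, we show that $\sqrt q$ steps, up to logarithmic factors, make a weighted sum of stepwise squared Energy Distances nearly equal to the Kullback–Leibler divergence. This chain rule needs no stability condition. With the same number of steps, the estimator attains the Cramér–Rao bound up to a factor arbitrarily close to one, uniformly over smooth parametric models. The threshold is sharp. For every $S$-step schedule and every choice of weights, some model has asymptotic variance larger than the bound by a factor $\exp(cq/S^2)$, up to a polynomial in $q$. An upper bound matches this exponent up to logarithmic factors.

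## 1 Introduction

Generative models trained with proper scoring rules need neither a likelihood nor a discriminator. Engression (Shen and Meinshausen, 2025) fits a conditional generator with the energy score. Shen et al. (2025) proposed a Reverse Markov extension, which corrupts the response in several steps and reverses each step by Engression. De Bortoli et al. (2025) developed a related method for diffusion models.

The theory of these methods is mostly stated in the Energy Distance. Rates for one-step Engression are given by Huang et al. (2026), Chai et al. (2026) and Chen et al. (2026). Huang et al. (2026) also derive a chain rule under an RKHS stability condition, and conclude that the reverse chain converges at the rate of its hardest step. This limits the cost of using several steps, but does not explain their benefit, which Shen et al. (2025) examine in specific examples. Moreover, the Energy Distance mainly detects low-order features of a distribution (Langmore, 2025). We therefore ask how much of the information in the data a chain of energy scores can recover, and how long the chain must be.

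The closest results concern score matching. It can be exponentially less efficient than maximum likelihood (Koehler et al., 2023), and annealing repairs this up to polynomial factors for Gaussian mixtures (Qin and Risteski, 2024). Chewi et al. (2025) prove that denoising score matching, integrated over a continuum of noise levels, is asymptotically efficient. Their proof uses a likelihood identity related to those of Verdú (2010) and Song et al. (2021). These results do not cover the energy score or determine how many noise levels are needed. The scale $\sqrt q$ appears in a schedule heuristic of Song and Ermon (2020) and in the query lower bound for sampling of Xun and Price (2026); see also arXiv:2612.31494 on query complexity.

Two difficulties arise for a finite chain. First, the information about a parameter can disappear within a narrow range of noise levels. A first-order discretization bound would then ask for about $q$ steps. Second, with only $\sqrt q$ steps the reverse transitions can be far from Gaussian, so the energy loss cannot be treated as a squared loss step by step. We handle the first difficulty by high-order quadrature, using derivative bounds that hold for every distribution. We handle the second through the orthogonality of martingale increments.

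This paper makes three contributions.

First, we prove a chain rule that identifies the Reverse Markov risk with the Kullback–Leibler divergence, up to a factor $1\pm\epsilon$ and a polynomially small additive error. It yields a finite-sample oracle inequality.

Second, we prove that about $\sqrt q$ steps give asymptotic efficiency up to a factor $1+\epsilon^2$. One schedule works for all models, and regularity constants enter only through their logarithm.

Finally, we show that shorter chains lose a factor exponential in $q/S^2$, whatever their schedule and weights. In particular, there are models in which one-step Engression is exponentially inefficient and Reverse Markov Engression is nearly efficient.

## 2 The Reverse Markov Learning Framework

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y\in\mathbb R^q$ has conditional law $P$ given $X$. Write $|\cdot|$ for the Euclidean norm. For independent $U,U'\sim K$ and $\tilde U,\tilde U'\sim \tilde K$, the energy loss and the Energy Distance are given by
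$$
\mathrm{ES}(K,u)=\mathbb E|U-u|-\tfrac12\mathbb E|U-U'|,\qquad
\mathcal D^2(K,\tilde K)=2\mathbb E|U-\tilde U|-\mathbb E|U-U'|-\mathbb E|\tilde U-\tilde U'|.
$$

The forward process is $Y^s=Y+B_{t_s}$ for $t_0<\dots<t_S$, where $B$ is an independent standard Brownian motion. Rescaling the states, as in variance-preserving diffusions, only changes the weights below.

For a candidate conditional law $Q$, let $K_s^Q(\cdot\mid x,z)$ be the law of $Y^{s-1}$ given $X=x$ and $Y^s=z$ when the response follows $Q$. The generator at step $s$ may be any map that produces this law. Thus all steps are derived from one law $Q$, as in the efficiency theory of score matching. Given weights $w_s\ge0$, the loss is
$$
\ell_Q(x,y)=\sum_{s=1}^S w_s\,\mathbb E\big[\mathrm{ES}\{K_s^Q(\cdot\mid x,Y^s),Y^{s-1}\}\mid X=x,Y=y\big].\tag{1}
$$
The estimator minimizes $n^{-1}\sum_i\ell_Q(X_i,Y_i)$ over a model. Its population excess risk is
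$$
\mathcal R(P,Q)=\tfrac12\sum_{s=1}^S w_s\,\mathbb E_P\,\mathcal D^2\{K_s^P(\cdot\mid X,Y^s),K_s^Q(\cdot\mid X,Y^s)\}.
$$

The algorithm of Shen et al. (2025) redraws the forward states and the generator noise at every iteration. It is therefore stochastic gradient descent on an objective of the form (1). We also allow the expectation in (1) to be replaced by an average over $N$ forward paths drawn once, and write $N=\infty$ for (1) itself. The objective of Huang et al. (2026), with the energy loss evaluated exactly, corresponds to $N=1$.

Our upper bounds use one design. Fix $\epsilon\in(0,1/3]$ and $\Lambda\ge\max(10,q,1/\epsilon)$. With $G,G'$ independent standard normal vectors in $\mathbb R^q$, set
$$
\eta=\frac{60\log\Lambda}{S},\quad t_s=\Lambda^{-30}e^{s\eta},\quad \sigma_s^2=t_{s-1}(1-e^{-\eta}),\quad w_s=\frac{c_q}{\sigma_s},\quad c_q=\frac{2q}{\mathbb E|G-G'|}.\tag{2}
$$
The two outer transitions, from pure noise to $Y^S$ and from $Y^0$ to $Y$, are determined by the fitted law and receive no weight in training. The main requirement is
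$$
S\ge C_0\,\epsilon^{-2}\sqrt q\,\log^4\Lambda,\tag{3}
$$
where $C_0$ is a sufficiently large absolute constant. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Theoretical Results

All proofs are in the Supplementary Material.

### 3.1 A Kullback–Leibler chain rule

We state the chain rule for a fixed covariate value. The conditional version follows by averaging over $X$.

**Condition 1.** The laws $P$ and $Q$ are equivalent, both satisfy $\mathbb E|Y|^2\le\Lambda^2$, and $\log(dQ/dP)$ is $\Lambda$-Lipschitz on a set of full measure.

**Theorem 1.** *Suppose (2), (3) and Condition 1 hold.*

*(a) We have*
$$
\mathcal R(P,Q)\ge(1-\epsilon)\,\mathrm{KL}\{P\,\|\,(1-\Lambda^{-1})Q+\Lambda^{-1}P\}-\Lambda^{-2}.
$$
*In particular, $\mathrm{TV}^2(P,Q)\le\mathcal R(P,Q)+\Lambda^{-2}$.*

*(b) If also $dP/dQ\le\Lambda$, then*
$$
|\mathcal R(P,Q)-\mathrm{KL}(P\|Q)|\le\epsilon\,\mathrm{KL}(P\|Q)+\Lambda^{-2}.
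$$

**Remark 1.** Condition 1 restricts only the ratio of the two laws and their second moments. The laws may be multimodal or singular. No stability or isoperimetric constant appears in the bounds.

**Remark 2.** Some link between the fitted transitions is necessary. Suppose they are unrelated and $S\ge2$. Round the output of the true step $S$ to a fine grid, and let every later generator return a fixed point $y_0$ whenever its input is $y_0$ or a grid point. These inputs form a null set for the forward process. The risk therefore tends to zero with the mesh, although the chain always outputs $y_0$.

**Corollary 1.** *Suppose (2) and (3) hold with $\epsilon=1/3$ and $\Lambda\ge n$. Let $\mathcal Q$ be a finite class of conditional laws. Assume that, for every $x$ and $Q\in\mathcal Q$, Condition 1 holds and $b^{-1}\le dQ/dP\le b$, where $b\le\Lambda$. Then, with divergences averaged over $X$, the minimizer $\hat Q$ of the empirical loss (1) satisfies*
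$$
\mathbb E\,\mathrm{KL}(P\|\hat Q)\le C\Big\{\min_{Q\in\mathcal Q}\mathrm{KL}(P\|Q)+b^2qS\log\Lambda\,\frac{\log(2|\mathcal Q|)}{n}\Big\}.
$$

For example, let $\mathcal Q$ be a net in a Hölder ball of conditional log-densities on $[0,1]^{p+q}$, with $p$ covariates and smoothness $\beta\ge1$. Corollary 1 gives the Kullback–Leibler rate $n^{-2\beta/(2\beta+p+q)}$ up to logarithmic factors. This is the minimax rate (Yang and Barron, 1999).

### 3.2 Asymptotic efficiency

Consider a parametric model $\{P_\theta\}$ with an interior true value $\theta^*$, and let $\varrho_\theta(x,y)$ be the conditional density of $P_\theta$ relative to $P_{\theta^*}$. Write $\boldsymbol f=\nabla_\theta\varrho_{\theta^*}$ for the score and $\mathcal I=\mathbb E\boldsymbol f\boldsymbol f^\top$ for the Fisher information.

**Condition 2.**

(i) The ratio $\varrho_\theta$ is positive and continuously differentiable in $\theta$, and $\mathcal I$ is nonsingular. For each $j\ge1$, the supremum of $\varrho_\theta+\varrho_\theta^{-1}+|\nabla_\theta\varrho_\theta|$ over some neighborhood of $\theta^*$ has a finite $j$th moment.

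(ii) For every $x$ and every $v$ with $v^\top\mathcal Iv=1$, the function $f=v^\top\boldsymbol f(x,\cdot)$ is $\Lambda$-Lipschitz on a set of full conditional measure, $\mathbb E(f^4\mid X=x)\le\Lambda^4$, and $\mathbb E(|Y|^2\mid X=x)\le\Lambda^2$.

Part (i) is qualitative, and its constants do not enter the bounds. Lemma 1 shows that every consistent sequence of minimizers satisfies $\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma_N)$, where $\Sigma_N\succeq\mathcal I^{-1}$.

**Theorem 2.** *Suppose (2) and Condition 2 hold, and let $1\le N\le\infty$.*

*(a) Under (3),*
$$
\mathcal I^{-1}\preceq\Sigma_N\preceq\Big\{1+\epsilon^2+\frac CN\Big(1+\frac{q\log\Lambda}{S}\Big)\Big\}\,\mathcal I^{-1}.
$$

*(b) If $660\log\Lambda\le S\le q$, then*
$$
\Sigma_N\preceq\Lambda^C\exp\big(Cq\log^2\Lambda/S^2\big)\,\mathcal I^{-1}.
$$

**Remark 3.** With fresh forward noise, part (a) gives $\Sigma_\infty\preceq(1+\epsilon^2)\mathcal I^{-1}$, whatever the dimension of $\theta$. With a single frozen path and additionally $S\ge q\log\Lambda$, the covariance is within a universal factor of the Cramér–Rao bound.

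**Remark 4.** For $N=\infty$, the proof of part (a) also applies to denoising score matching on the grid (2). The embedding $\Phi$ below becomes the identity, and Lemma 3 is not needed. Thus, under Condition 2, about $\sqrt q$ noise levels can replace the continuum used by Chewi et al. (2025).

### 3.3 The number of steps required

We now allow any schedule $0\le t_0<\dots<t_S\le\infty$, where $t_S=\infty$ means that $Y^S$ is independent noise. One-step Engression is the case $S=1$, $t_0=0$, $t_1=\infty$.

**Theorem 3.** *Let $q$ exceed an absolute constant. Fix any $S\ge1$, any schedule, and any nonnegative weights that are not all zero. There is a one-parameter exponential family on $\mathbb R^q$, without covariates and satisfying Condition 2 with $\Lambda=q$, such that*
$$
\Sigma_N\,\mathcal I\ge c\,q^{-3/2}\exp(cq/S^2)\qquad(1\le N\le\infty).
$$

**Remark 5.** Take $\Lambda=q$ and $N=\infty$. By Theorem 2, $C\sqrt q\log^4q$ steps give efficiency close to one in every model satisfying Condition 2. By Theorem 3, even a polynomially small worst-case efficiency requires order $\sqrt{q/\log q}$ steps. Below this threshold, and for $S\ge660\log q$, the logarithm of the worst-case variance inflation under the best design is $q/S^2$ up to logarithmic factors.

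## 4 Conclusion and discussion

A sufficiently long chain of energy scores recovers nearly all of the Fisher information, although a single energy score can lose almost all of it. The required length is $\sqrt q$ up to logarithmic factors.

Several questions remain open. First, our results concern transitions derived from a common law. Remark 2 shows that separately trained networks need some other constraint, and it would be useful to find the weakest one. Second, the factor $qS$ in Corollary 1 is probably unnecessary, as Theorem 2 suggests. Finally, we have not studied optimization error or non-Gaussian forward processes, for which the threshold may differ.

## Supplementary Material

### S1 Linearization

There is a map $\Phi$ from $\mathbb R^q$ to a Hilbert space with $\|\Phi(u)-\Phi(u')\|^2=2|u-u'|$ (Sejdinovic et al., 2013). For this map,
$$
\mathcal D(K,\tilde K)=\Big\|\int\Phi\,d(K-\tilde K)\Big\|,\qquad \mathrm{ES}(K,u)=\tfrac12\Big\|\Phi(u)-\int\Phi\,dK\Big\|^2.
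$$

We condition on $X$ and suppress it. Let $\mu_s^Q(z)=\int\Phi\,dK_s^Q(\cdot\mid z)$ and $e_s=\Phi(Y^{s-1})-\mu^P_s(Y^s)$. For a function $f$ of $Y$, define
$$
\mathsf C_sf=\mathbb E\{f(Y)e_s\mid Y^s\},\qquad
\zeta_s f=w_s\langle e_s,\mathsf C_sf\rangle,\qquad
\mathcal Af=\mathbb E\Big(\sum_s\zeta_sf\,\Big|\,Y\Big).
$$
In the inner product of $L^2(P)$,
$$
\langle g,\mathcal Af\rangle=\sum_sw_s\,\mathbb E\langle\mathsf C_sg,\mathsf C_sf\rangle.\tag{4}
$$
Along a curve of laws through $P$ with score $f$, the derivative of $\mu_s$ is $\mathsf C_sf$. Hence the derivative of the loss (1) is $-\mathcal Af$.

**Lemma 1.** *Assume Condition 2(i), and suppose $H=\mathbb E\{\boldsymbol f(\mathcal A\boldsymbol f)^\top\}$ is nonsingular. If $t_S=\infty$, assume also that $Y$ has all moments. Then consistent minimizers are asymptotically normal with covariance $\Sigma_N=H^{-1}\Omega_NH^{-1}\succeq\mathcal I^{-1}$, where*
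$$
\Omega_\infty=\mathrm{Cov}(\mathcal A\boldsymbol f),\qquad \Omega_1=\sum_s\mathrm{Cov}(\zeta_s\boldsymbol f),\qquad \Omega_N=\Omega_\infty+\frac{\Omega_1-\Omega_\infty}{N}\succeq\Omega_\infty.
$$

*Proof.* By Bayes' formula,
$$
\mu_s^{P_\theta}-\Phi(Y^s)=\frac{\mathbb E[\varrho_\theta\{\Phi(Y^{s-1})-\Phi(Y^s)\}\mid Y^s]}{\mathbb E(\varrho_\theta\mid Y^s)}.
$$
If $t_s=\infty$, center at $\Phi(0)$ instead. The increment of $\Phi$ has all moments, and $1/\mathbb E(\varrho_\theta\mid Y^s)\le\mathbb E(\varrho_\theta^{-1}\mid Y^s)$. By Hölder's inequality, this ratio and its $\theta$-derivative have an envelope with finite fourth moment near $\theta^*$.

The loss is therefore differentiable and locally Lipschitz in $\theta$, with a square-integrable Lipschitz constant. By dominated convergence and (4),
$$
\mathcal R(P_{\theta^*},P_\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*)+o(|\theta-\theta^*|^2).
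$$
These are the hypotheses under which Theorem 5.23 of van der Vaart (1998) gives asymptotic normality of consistent M-estimators with the sandwich covariance.

The $\zeta_s\boldsymbol f$ are reverse martingale differences, which gives $\Omega_1$. The law of total variance gives $\Omega_N$. Finally, projecting $\mathcal A\boldsymbol f$ onto $\boldsymbol f$ gives $\Omega_\infty\succeq H\mathcal I^{-1}H$. ∎

### S2 The operator $\mathcal A$ is nearly the identity

**Proposition 1.** *Suppose (2) and (3) hold and $\mathbb E_P|Y|^2\le\Lambda^2$. If $f$ has mean zero, satisfies $\|f\|_4\le\Lambda$, and is $\Lambda$-Lipschitz on a set of full measure, then*
$$
\|\mathcal Af-f\|_2\le(\epsilon/4)\|f\|_2+\Lambda^{-4}.
$$

**Notation.** Put
$$
L=\log(\Lambda S),\qquad \vartheta=\eta\sqrt q\,L^3,\qquad \|f\|_*=\|f\|_2+\Lambda^{-5}.
$$
The quantity $\vartheta$ decreases in $S$. Evaluating it at the threshold in (3) gives $\vartheta\le60(8+\log C_0)^3\epsilon^2/C_0$. We may thus assume that $\vartheta/\epsilon^2$ is below any fixed constant.

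Let $k=\lceil20L\rceil$ and $1/k+1/k^*=1/2$. Since $\|f\|_4\le\Lambda^6\|f\|_*$, interpolation gives
$$
\|f\|_{k^*}\le\Lambda^{24/k}\|f\|_*\le C\|f\|_*.
$$
By duality, it suffices to bound $\langle g,\mathcal Af-f\rangle$ for bounded $g$ with $\|g\|_2=1$.

At noise level $t=e^\tau$, let $Z=Y+B_t$ and $a=(Y-Z)/\sqrt t$. Unconditionally, $a$ is standard normal. Write $\mathbb E_z$ and $\|\cdot\|_{j,z}$ for expectations and norms given $Z$. A prime denotes a conditionally independent copy given $Z$. Set $f_t=\mathbb E_zf(Y)$ and $\tilde f=f(Y)-f_t$. The variables $\Delta_sf=f_{t_{s-1}}-f_{t_s}$ are reverse martingale differences, so
$$
\sum_s\|\Delta_sf\|_2^2\le\|f\|_2^2.\tag{5}
$$

At step $s$, take $Z=Y^s$. The Brownian bridge formula gives
$$
V:=(Y^{s-1}-Z)/\sigma_s=\kappa a+G,\qquad\kappa^2=e^\eta-1,
$$
where $G$ is standard normal and independent of $(Y,Z)$. Also $\Delta_sf=\mathbb E(\tilde f\mid V,Z)$, so $\tilde f$ and $\Delta_sf$ are interchangeable when integrated against functions of $(V,Z)$.

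Let $r(u)=\frac12(|u|-c_q)^2$. Then $-c_q|u|=r(u)-\frac12|u|^2-\frac12c_q^2$, and conditional centering gives
$$
w_s\langle\mathsf C_sg,\mathsf C_sf\rangle
=-c_q\mathbb E_z(\tilde g\tilde f'|V-V'|)
=\kappa^2\langle\mathbb E_z\tilde ga,\mathbb E_z\tilde fa\rangle+\mathbb E_z\{\tilde g\tilde f'r(V-V')\}.\tag{6}
$$
The next two lemmas treat these two terms.

**Lemma 2.** *With the $s$th summand evaluated at $t=t_s$,*
$$
\Big|\kappa^2\sum_s\mathbb E\langle\mathbb E_z\tilde ga,\mathbb E_z\tilde fa\rangle-\langle g,f\rangle\Big|\le C\vartheta\|f\|_*+2\Lambda^{-6}.
$$

*Proof.* Let $\varphi_t$ be the $\mathcal N(0,tI)$ density and $p_t=P*\varphi_t$. Define
$$
F(\tau)=\mathbb E(g_tf_t)=\iiint g(y)f(y')\,\mathsf k_\tau\,dz\,P(dy)P(dy'),\qquad
\mathsf k_\tau=\frac{\varphi_t(z-y)\varphi_t(z-y')}{p_t(z)}.
$$
The functions $p_t$, $p_tf_t$ and $p_tg_t$ solve the heat equation, and $\sqrt t\,\nabla f_t=\mathbb E_z\tilde fa$. Integration by parts gives the standard identity
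$$
F'(\tau)=-t\,\mathbb E\langle\nabla g_t,\nabla f_t\rangle=-\mathbb E\langle\mathbb E_z\tilde ga,\mathbb E_z\tilde fa\rangle.
$$
It holds first for bounded $f$, and then for $f\in L^4$ by truncation. The sum in the lemma is thus a Riemann sum for $-\int F'$.

*Derivative bounds.* For complex $\delta$, expand
$$
\frac{\varphi_{te^\delta}(z-y)}{\varphi_t(z-y)}
=\exp\Big\{\frac{|a|^2-q}{2}(1-e^{-\delta})+\frac q2(1-e^{-\delta}-\delta)\Big\}=\sum_{j\ge0}h_j(a)\delta^j.
$$
Put $A=\sqrt q+||a|^2-q|$. For $|\delta|\le1/A$, the exponent has modulus at most $3/2$. Cauchy's estimate gives $|h_j(a)|\le(5A)^j$.

The Taylor coefficients of $p_{te^\delta}/p_t$ are $\mathbb E_zh_j(a)$. Expand its reciprocal as a formal geometric series. The $j$th coefficient of $\mathsf k_{\tau+\delta}/\mathsf k_\tau$ is then a sum of at most $4\cdot2^j$ terms
$$
\pm\,h_i(a)h_{i'}(a')\prod_l\mathbb E_zh_{j_l}(a),\qquad i+i'+\sum_lj_l=j,\quad j_l\ge1.
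$$
By the Hölder and Jensen inequalities, each term has $L^k$ norm at most $(5\|A\|_{kj})^j$. Since $\|A\|_{m}\le Cm\sqrt q$, we obtain
$$
\|\partial_\tau^j\mathsf k_\tau/\mathsf k_\tau\|_k\le(Cj^2k\sqrt q)^j.
$$
These bounds are uniform in $\tau$, so Fubini's theorem justifies differentiation under the integral. Hölder's inequality with exponents $2,k^*,k$ gives
$$
\eta^j|F^{(j)}(\tau)|\le(C\vartheta)^j\|f\|_*\qquad(1\le j\le k+1).\tag{7}
$$

*Quadrature.* Let $\tau_s=\log t_s$. The Euler–Maclaurin formula of order $k$, applied to $F'$, gives
$$
\Big|\eta\sum_{s=1}^SF'(\tau_s)-F(\tau_S)+F(\tau_0)\Big|
\le2\sum_{j=1}^k\eta^j\sup|F^{(j)}|+S\eta^{k+1}\sup|F^{(k+1)}|.
$$
By (7) and $S\le e^k$, this is at most $C\vartheta\|f\|_*$. As $\kappa^2=\eta\{1+O(\eta)\}$ and $|F|\le\|f\|_2$, replacing $\eta$ by $\kappa^2$ adds an error of the same order.

*Endpoints.* The Lipschitz condition gives
$$
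\|f-f_t\|_2^2=\tfrac12\mathbb E\{f(Y)-f(Y')\}^2\le\Lambda^2qt.\tag{8}
$$
Hence $|F(\tau_0)-\langle g,f\rangle|\le\Lambda^{-13}$.

At $t=t_S$, the product $f(Y)f_t(Z)$ has mean $\|f_t\|_2^2$ under the joint law, and mean zero under the product of the marginals. Its second moment is at most $\Lambda^4$ under both. The squared Hellinger distance between these two laws is at most the mutual information, which is at most $\Lambda^2/(2t_S)$. The Cauchy–Schwarz inequality gives
$$
\|f_{t_S}\|_2^2\le\sqrt2\,\Lambda^{-12}.\tag{9}
$$
Since $|F(\tau_S)|\le\|f_{t_S}\|_2$, the lemma follows. ∎

**Lemma 3.** *We have $\big|\sum_s\mathbb E\{\tilde g\tilde f'r(V-V')\}\big|\le C\sqrt\vartheta\,\|f\|_*$.*

*Proof.* We prove two bounds, one useful for small $q$ and one for large $q$.

*First bound.* The mean of a noncentral chi variable is given by
$$
\mathbb E|u+G-G'|=\mathbb E|G-G'|\;{}_1F_1(-\tfrac12;\tfrac q2;-|u|^2/4).
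$$
As a function of $|u|^2$, the last factor has derivative $1/(4q)$ at zero. By Euler's integral, its second derivative is bounded in modulus by $1/\{16q(q+2)\}$. The choice of $c_q$ therefore cancels the quadratic term of $\mathbb Er(u+G-G')$, leaving
$$
|\mathbb Er(u+G-G')-\mathbb Er(G-G')|\le|u|^4/(16q).
$$
Take $u=\kappa(a-a')$. Constants vanish against $\tilde g\tilde f'$, so Hölder's inequality bounds each summand by $C\eta^2qL^2\|f\|_*$. The sum is at most
$$
C\vartheta\sqrt q\,\|f\|_*.\tag{10}
$$

*Second bound.* Let $\mathcal G_s$ be the event that $\||a|^2\|_{8,z}\le C(q+L)$. For a large enough $C$, Markov's inequality and the chi-squared moments give $\mathbb P(\mathcal G_s^c)\le e^{-80L}$. We have $\|r(V-V')\|_8\le Cq$. Thus the events $\mathcal G_s^c$ contribute at most $CS\Lambda qe^{-10L}\le C\vartheta\|f\|_*$ in total.

Put
$$
\omega=1+\eta q\le2\sqrt q,\qquad \xi=|V-V'|^2-2q,\qquad \chi=|V|^2-q.
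$$
On $\mathcal G_s$ we have $\|\kappa^2|a|^2\|_{8,z}\le C\omega$. Expanding $V=\kappa a+G$ then gives, for unit vectors $u$ and matrices $T$ of unit Frobenius norm,
$$
\|\xi\|_{8,z}+\|\chi\|_{4,z}\le C\sqrt q,\qquad
\|\langle u,V\rangle\|_{4,z}^2\le C\omega,\qquad
\mathrm{Var}_z(V^\top TV)\le C\omega^2.\tag{11}
$$

Next use $\sqrt{2q}\le c_q\le\sqrt{2q+2}$ and $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$. These give
$$
r(V-V')=\frac{\xi^2}{16q}+O\Big(\frac{1+\xi^4/q^2}{\sqrt q}\Big).\tag{12}
$$
On $\mathcal G_s$, the error term has conditional $L^2$ norm at most $C/\sqrt q$.

Since $\xi=\chi+\chi'-2\langle V,V'\rangle$, the square $\xi^2$ equals
$$
2\chi\chi'-4(\chi+\chi')\langle V,V'\rangle+4\langle V,V'\rangle^2
$$
up to functions of $V$ alone or $V'$ alone. Those functions vanish after centering. By (11) and the Cauchy–Schwarz inequality, on $\mathcal G_s$,
$$
|\mathbb E_z(\Delta_sf\,V)|\le C\sqrt\omega\,\|\Delta_sf\|_{2,z},\qquad
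|\mathbb E_z(\Delta_sf\,\chi V)|\le C\sqrt{q\omega}\,\|\Delta_sf\|_{2,z},
$$
$$
\|\mathbb E_z(\Delta_sf\,VV^\top)\|_F\le C\omega\|\Delta_sf\|_{2,z}.
$$
The same bounds hold for $g$. Consequently, on $\mathcal G_s$,
$$
\Big|\mathbb E_z\{\tilde g\tilde f'r(V-V')\}-\frac{\mathbb E_z(\tilde g\chi)\,\mathbb E_z(\tilde f\chi)}{8q}\Big|
\le\frac{C\omega}{\sqrt q}\|\Delta_sg\|_{2,z}\|\Delta_sf\|_{2,z}.
$$
By (5), the expectations of the right-hand sides sum to at most $C(q^{-1/2}+\eta\sqrt q)\|f\|_2$. No factor $S$ is lost here.

For the remaining term, $\mathbb E_z(\tilde f\chi)=\kappa^2\mathbb E_z\{\tilde f(|a|^2-q)\}$. By Hölder's inequality, its total contribution is at most
$$
CS\eta^2q^{-1}\||a|^2-q\|_{2k}^2\,\|f\|_*\le C\vartheta\|f\|_*.
$$
The sum in the lemma is therefore at most $C(q^{-1/2}+\vartheta)\|f\|_*$. Combine this with (10), using $\min(q^{-1/2},\vartheta\sqrt q)\le\sqrt\vartheta$. ∎

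*Proof of Proposition 1.* By (4), (6) and Lemmas 2 and 3,
$$
\|\mathcal Af-f\|_2\le C\sqrt\vartheta\,\|f\|_*+2\Lambda^{-6}.
$$
Choose $C_0$ so that $C\sqrt\vartheta\le\epsilon/4$. ∎

### S3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $P_\lambda=(1-\lambda)P+\lambda Q$. Its score is $f_\lambda=d(Q-P)/dP_\lambda$. Take norms in $L^2(P_\lambda)$, and let $\mathcal A_\lambda$ be the operator associated with $P_\lambda$. For $0<u\le1$, we claim that
$$
\mathrm{KL}(P\|P_u)=\int_0^u\lambda\|f_\lambda\|^2d\lambda,\qquad
\mathcal R(P,P_u)=\int_0^u\lambda\langle f_\lambda,\mathcal A_\lambda f_\lambda\rangle\,d\lambda.\tag{13}
$$
The first identity follows by differentiation, since $dP/dP_\lambda=1-\lambda f_\lambda$.

For the second, fix $s$ and $z$. Let $p_\lambda$ be the density of $Y^s$ at $z$ under $P_\lambda$, and let $\alpha=\lambda p_1/p_\lambda$. Then
$$
\mu_s^{P_\lambda}=\mu_s^P+\alpha(\mu_s^Q-\mu_s^P),\qquad \mathsf C_sf_\lambda=\alpha'(\mu_s^Q-\mu_s^P).
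$$
Since $\alpha'=p_0p_1/p_\lambda^2$, we have $\lambda p_\lambda\alpha'^2=p_0\alpha\alpha'$. Integrating in $\lambda$ and $z$, and using (4), proves (13).

The function $f_\lambda$ has mean zero and lies in $[-1/(1-\lambda),1/\lambda]$. Hence $\|f_\lambda\|^2\le1/\{\lambda(1-\lambda)\}$. As a function of $\log(dQ/dP)$, it has derivative at most $1/\{4\lambda(1-\lambda)\}$. Proposition 1 therefore applies to $\lambda(1-\lambda)f_\lambda$, and gives
$$
\lambda\big|\langle f_\lambda,\mathcal A_\lambda f_\lambda\rangle-\|f_\lambda\|^2\big|
\le\epsilon\lambda\|f_\lambda\|^2+\Lambda^{-4}\lambda^{-1/2}(1-\lambda)^{-3/2}.\tag{14}
$$
Integrate up to $u=1-\Lambda^{-1}$. The last term contributes at most $2\Lambda^{-7/2}$. Also $\mathcal R(P,Q)\ge\mathcal R(P,P_u)$, because $\mathcal A_\lambda$ is positive semidefinite. This proves the first claim of (a), and Pinsker's inequality gives the second.

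For (b), use (14) when $\lambda\le1/2$. When $\lambda>1/2$, the bound $dP/dQ\le\Lambda$ makes $f_\lambda/(4\Lambda)$ bounded by one and $\Lambda$-Lipschitz. Proposition 1 then gives (14) with last term $4\Lambda^{-3}(1-\lambda)^{-1/2}$. The integrated error is at most $2\Lambda^{-4}+6\Lambda^{-3}\le\Lambda^{-2}$. ∎

*Proof of Corollary 1.* Let $d_s=\mu_s^Q-\mu_s^P$, and set
$$
u_Q=\ell_Q-\ell_P=\sum_sw_s\mathbb E\big(\tfrac12\|d_s\|^2-\langle e_s,d_s\rangle\mid X,Y\big),\qquad
D_Q=\sum_sw_s\mathbb E(\|d_s\|^2\mid X,Y).
$$
Then $\mathbb Eu_Q=\mathbb ED_Q/2=\mathcal R(P,Q)$.

We have $K_s^Q\le b^2K_s^P$. Hence $D_Q$ and $\sum_sw_s\mathbb E(\|e_s\|^2\mid X,Y)$ are both bounded by
$$
M=8b^2c_q\sum_s\mathbb E(|V|+\mathbb E_z|V|\mid X,Y),
$$
and $\|M\|_j\le Cb^2qS\sqrt j$ for $j\ge1$. In particular, $|u_Q|\le\frac32\sqrt{MD_Q}\le\frac32M$.

Put $M_0=Cb^2qS\log\Lambda$, so that $\mathbb E\{M1(M>M_0)\}\le M_0/n$. The variable $u_Q1(M\le M_0)$ is bounded by $2M_0$ and has second moment at most $5M_0\mathcal R(P,Q)$. Bernstein's inequality and a union bound give
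$$
\mathbb E\max_Q\Big\{\Big|\frac1n\sum_iu_Q(X_i,Y_i)-\mathcal R(P,Q)\Big|-\tfrac12\mathcal R(P,Q)\Big\}\le CM_0\frac{\log(2|\mathcal Q|)}n.
$$
It follows that $\mathbb E\mathcal R(P,\hat Q)\le3\min_Q\mathcal R(P,Q)+CM_0\log(2|\mathcal Q|)/n$. Apply Theorem 1(b) to both sides. ∎

### S4 Proof of Theorem 2

Reparametrize so that $\mathcal I$ is the identity, and let $f=v^\top\boldsymbol f$ with $|v|=1$. Under (2) with $\eta\le1$, Hölder's inequality gives the crude bound
$$
\|\zeta_sf\|_3\le2w_s\|e_s\|_{24}^2\|f\|_4\le Cq\Lambda.\tag{15}
$$

*Part (a).* Apply Proposition 1 given $X$, and average. This gives $\|\mathcal Af-f\|_2\le\epsilon/2$, so $H\succeq(1-\epsilon/2)I$.

The projection of $\mathcal A\boldsymbol f$ onto the span of $\boldsymbol f$ is $H\boldsymbol f$. The residual therefore has covariance at most $(\epsilon^2/4)I$. Hence $\Omega_\infty\preceq H^2+(\epsilon^2/4)I$, and $\Sigma_\infty\preceq(1+\epsilon^2)I$.

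For finite $N$, it remains to bound $\Omega_1$. The operator norm of $w_s\mathrm{Cov}_z(e_s)$ is the supremum of
$$
\mathbb E_z\big[u(V)u(V')\{\langle V,V'\rangle+r(V-V')\}\big]
$$
over conditionally centered $u$ with $\|u\|_{2,z}=1$. By (11) and (12), it is at most $C\omega$ on $\mathcal G_s$. On that event,
$$
\mathbb E_z(\zeta_sf)^2\le C\omega\,w_s\|\mathsf C_sf\|^2.
$$
By (15), the events $\mathcal G_s^c$ contribute at most $CSq^2\Lambda^2e^{-80L/3}\le C$. Summing and using (4) gives $\Omega_1\preceq C(1+\eta q)I$. Lemma 1 completes the proof.

*Part (b).* Here $\Lambda^{-1}\le\kappa^2\le1/10$. By (15), $\Omega_N\preceq\Lambda^CI$, so it suffices to bound $H$ from below. Condition on $X$. Let $h=\langle f,\mathcal Af\rangle$ and $\Gamma_s=|\mathbb E_z\tilde fa|=\sqrt{t_s}\,|\nabla f_{t_s}|$.

We first bound $\Gamma_s$ in terms of $h$. Use the representation
$$
|u|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda|u|^2})\lambda^{-3/2}d\lambda.\tag{16}
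$$
Expand $e^{2\lambda\langle V,V'\rangle}$ in its power series, whose terms are positive semidefinite, and keep the linear term. This gives
$$
w_s\|\mathsf C_sf\|^2\ge c\int_0^\infty\big|\mathbb E_z(\tilde fVe^{-\lambda|V|^2})\big|^2\lambda^{-1/2}d\lambda.
$$
Restrict the integral to $[\lambda_0,2\lambda_0]$. Removing the exponential changes the vector by at most $2\lambda_0\mathbb E_z(|\tilde f||V|^3)$. Thus
$$
\kappa\|\Gamma_s\|_2\le C\lambda_0^{-1/4}h^{1/2}+\lambda_0\Lambda^C.
$$
Optimizing over $\lambda_0$ gives $\|\Gamma_s\|_2\le\Lambda^Ch^{2/5}$. Also $\|\Gamma_s\|_{7/2}\le C\Lambda\sqrt q$ by Hölder's inequality. Interpolation yields $\|\Gamma_s\|_3\le\Lambda^Ch^{4/45}$.

Next write $Y^{s+1}=Y^s+\kappa\sqrt{t_s}\,G$. Conditional expectation is the best predictor, so
$$
\|\Delta_{s+1}f\|_2^2\le\mathbb E\{f_{t_s}(Y^s)-f_{t_s}(Y^{s+1})\}^2
\le\int_0^1\mathbb E\{\Gamma_s(Y^s+u\kappa\sqrt{t_s}\,G)^2|G|^2\}\,du.
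$$
The argument of $\Gamma_s$ has density $p_{t_s(1+x)}$, where $x=u^2\kappa^2$. By joint convexity, its density ratio relative to $p_{t_s}$ has sixth moment at most the Gaussian value
$$
(1+x)^{-5q/2}(1-5x)^{-q/2}\le e^{Cq\eta^2}.
$$
Apply Hölder's inequality with exponents $(5/4,5)$ to separate $|G|^2$, and then with exponents $(6/5,6)$ to change the measure. This bounds the integral by $Cqe^{Cq\eta^2}\|\Gamma_s\|_3^2$.

Sum over $1\le s<S$, and use (8) at $t_1$ together with (9). We obtain
$$
\|f\|_2^2\le\Lambda^{-10}+\Lambda^Ce^{Cq\eta^2}h^{8/45}.
$$
The left side averages to one over $X$. Jensen's inequality then gives $v^\top Hv\ge\Lambda^{-C}e^{-Cq\eta^2}$. ∎

### S5 Proof of Theorem 3

We use a random code whose identity is lost between two consecutive noise levels. The coding estimates are standard (see Polyanskiy et al., 2010), and Xun and Price (2026) also exploit a narrow informative range of noise levels.

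Let $\delta=Cq^{3/2}e^{-cq/S^2}$, with constants fixed below. We show that $\Sigma_\infty\mathcal I\ge3/(64\delta)$. Since $\Sigma_N\ge\Sigma_\infty\ge\mathcal I^{-1}$, we may assume $\delta\le1$; otherwise a Gaussian location family suffices. In particular, $q/S^2$ is large.

**Step 1: the code.** Put $q'=q-1$, $\gamma=1/(2S+2)$ and $J(t)=\frac12\log(1+1/t)$. Choose $t^*$ so that the interval $(\log t^*-\gamma,\log t^*+\gamma)$ lies in $[0,1]$ and contains none of $\log t_1,\dots,\log t_S$. Then
$$
|J(t_s)-J(t^*)|\ge\gamma/8\qquad(s\ge1).
$$

Draw $M=\lceil e^{q'J(t^*)}\rceil$ independent standard normal vectors $b_1,\dots,b_M\in\mathbb R^{q'}$. Given these, let $P$ be the law of $Y=(b_{j^*},W)$, where $j^*$ is uniform and $W\sim\mathcal N(0,1)$ is independent of it. At noise level $t$, let $\pi_j$ be the posterior probabilities of the codewords, and write $\pi=\pi_{j^*}$. The posterior variance of $W$ is $v=t/(1+t)=e^{-2J(t)}$.

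Let $Z$ now denote the first $q'$ noisy coordinates, and let $\iota_j=\log\{\varphi_t(Z-b_j)/\varphi_{1+t}(Z)\}$. Averaging also over the code, a Gaussian integral gives
$$
\mathbb Ee^{\lambda\iota_{j^*}}=e^{\lambda q'J(t)}\Big(1-\frac{\lambda^2}{1+t}\Big)^{-q'/2}\le e^{\lambda q'J(t)+\lambda^2q'}\qquad(|\lambda|\le\tfrac12).
$$
Fix $\lambda=\gamma/32$. We may assume $\lambda q'\ge8$.

Suppose first that $t=t_s<t^*$. For $j\ne j^*$, we have $\mathbb E(e^{\iota_j}\mid Z,b_{j^*})=1$. Also $1-\pi\le(\sum_{j\ne j^*}e^{\iota_j-\iota_{j^*}})^\lambda$. Jensen's inequality gives
$$
\mathbb E(1-\pi)\le e^{-\lambda q'\{J(t)-J(t^*)\}+\lambda^2q'}\le4v^2e^{-cq/S^2}.
$$

Suppose next that $t=t_s>t^*$. The average $\varrho=M^{-1}\sum_je^{\iota_j}$ is the density of the joint law of the code and $Z$, relative to the product of their marginals. Thus $\mathbb E\varrho^{-2\lambda}\le1$. Since $\pi=e^{\iota_{j^*}}/(M\varrho)$,
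$$
\mathbb E\pi\le\mathbb E\pi^\lambda\le M^{-\lambda}(\mathbb Ee^{2\lambda\iota_{j^*}})^{1/2}\le e^{-\lambda q'\gamma/16}\le4v^2e^{-cq/S^2}.
$$
This includes $t=\infty$, where $\iota_j=0$ and $v=1$.

As $M\le2^{q'/2+1}$, union bounds show that $\max_j|b_j|^2\le10q$ and $\min_{i\ne j}|b_i-b_j|\ge1$ with probability tending to one. By Markov's inequality, we can fix a code with these two properties and with
$$
\sum_{s=1}^S v_s^{-2}\,\mathbb E_s\{\pi(1-\pi)\}\le CSe^{-cq/S^2}.\tag{17}
$$
Here the subscript $s$ refers to noise level $t_s$.

**Step 2: two directions.** Given $(Y,Y^s)$, the state $Y^{s-1}$ equals $\beta Y+\sigma G$ plus a function of $Y^s$. Here $\beta=1-t_{s-1}/t_s>0$ and $\sigma^2=\beta t_{s-1}$. Define
$$
\Psi(|u|^2)=\mathbb E|\beta u+\sqrt2\sigma G|-\mathbb E|\sqrt2\sigma G|.
$$
Then
$$
\langle\mathsf C_sg,\mathsf C_sf\rangle=-\mathbb E_z\{\tilde g\tilde f'\,\Psi(|Y-Y'|^2)\}.\tag{18}
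$$
By (16), $\Psi(x)=\int(1-e^{-\lambda x})\,\nu(d\lambda)$ for a nonzero positive measure $\nu$. The function $x\mapsto\Psi(x^2)$ is convex and vanishes at zero, so $\Psi(x)\le2x\Psi'(x)$.

Consider first the function $W$. Under the posterior, $W$ is normal and independent of the codeword, and
$$
\mathbb E_z\{\tilde W\tilde W'e^{-\lambda(W-W')^2}\}=2\lambda v^2(1+4\lambda v)^{-3/2}\ge2\lambda v^2e^{-6\lambda}.
$$
Squared distances between codewords are at most $40q$. With $D=40q+6$, it follows that
$$
\|\mathsf C_sW\|^2\ge2v_s^2\Psi'(D)\ge v_s^2\Psi(D)/D>0.\tag{19}
$$

Next assign independent random signs $\varsigma_j$ to the codewords, and let $h(Y)=\varsigma_{j^*}$. Put $m_j=\mathbb E\{\Phi(Y^{s-1})\mid Y^s,j^*=j\}$ and $\bar m=\sum_j\pi_jm_j$. Coupling the two values of $W$ shows that $\|m_i-m_j\|^2\le2\Psi(D)$. Hence $\|m_j-\bar m\|^2\le2\Psi(D)(1-\pi_j)^2$.

Since $\mathsf C_sh=\sum_j\varsigma_j\pi_j(m_j-\bar m)$, averaging over the signs gives
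$$
\mathbb E\|\mathsf C_sh\|^2\le2\Psi(D)\,\mathbb E_s\sum_j\pi_j^2(1-\pi_j)^2\le2\Psi(D)\,\mathbb E_s\{\pi(1-\pi)\}.
$$
Combine this with (17) and (19), and use $S\le\sqrt q$. For suitable constants in $\delta$, the average over signs of $\mathbb E\|\mathsf C_sh\|^2$ is at most $\delta\,\mathbb E\|\mathsf C_sW\|^2$ at every step. The same inequality holds after summing with any weights. We may therefore fix signs such that
$$
|\mathbb E_Ph|\le\tfrac12,\qquad\langle h,\mathcal Ah\rangle\le4\delta A,\qquad\text{where } A=\langle W,\mathcal AW\rangle>0.
$$
Reflecting $W$ and $W'$ about their posterior mean in (18) also gives $\langle W,\mathcal Ah\rangle=0$.

**Step 3: the model.** Let $f=h-\mathbb E_Ph+2\sqrt\delta\,W$ and $dP_\theta\propto e^{\theta f}dP$, with $\theta^*=0$. The score $f$ is $4$-Lipschitz on the support of $P$, has $\|f\|_4\le C$, and has $\mathcal I=\|f\|_2^2\ge3/4$. Also $\mathbb E|Y|^2\le10q+1$. Condition 2 thus holds with $\Lambda=q$ when $q$ is large.

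Finally,
$$
0<H=\langle f,\mathcal Af\rangle\le8\delta A,\qquad
\Omega_\infty=\|\mathcal Af\|_2^2\ge\langle W,\mathcal Af\rangle^2=4\delta A^2.
$$
Lemma 1 gives $\Sigma_\infty\mathcal I=\Omega_\infty\mathcal I/H^2\ge3/(64\delta)$. ∎
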